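\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\Xs}{\mathcal{X}_{\mathrm{safe}}}
\newcommand{\Us}{\mathcal{U}_{\mathrm{safe}}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{One Time-Invariant State Suffices for Safe Output Feedback\\ of Nonlinear Systems in Normal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller with a single state can replace the observer for single-input, single-output nonlinear systems in normal form without zero dynamics, whatever their order. The controller is time-invariant and globally Lipschitz. On compact sets and finite horizons it recovers the trajectories of any locally Lipschitz state feedback to any accuracy, within the same input bounds, under bounded disturbances and sufficiently small measurement noise. The safety-invariant set is therefore recovered up to an arbitrarily small margin. For exponentially stabilising feedback without disturbances, recovery extends to the infinite horizon on compact subsets of the region of attraction, and exponential stability is preserved. For a plant of each order $n\geq2$, static output feedback fails and differentiable stabilisers need $n-1$ states. We also stabilise every controllable and observable linear plant, globally and exponentially, with four time-invariant states. The constructions use very large gains.
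\end{abstract}

\section{Introduction}

A safety certificate is usually computed for a controller that reads the whole state of the plant. When only an output is measured, the controller needs internal states to make up for the missing information. These states become part of the system to be verified, and the cost of verification on a grid is exponential in their number. It is therefore natural to ask how many are needed.

For nonlinear systems of order $n$ in normal form, the standard answer is a high-gain observer with $n$ states, or $n-1$ in reduced form \cite{KP}. With a saturated control law it recovers stability \cite{TP} and the state feedback trajectories themselves \cite{AK}. Lesser and Abate \cite{LA} used this recovery to transfer safety-invariant sets from state to output feedback, partly to avoid computing in the doubled dimension. Later designs combine observers with control barrier functions \cite{AP,vW}. For linear systems, functional observers estimate only the quantities that the safety filter needs \cite{MMA}, but their least order still depends on the plant and on those quantities \cite{Fe}.

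Linear theory suggests that this growth cannot be avoided. A compensator of order $n-1$ stabilises any minimal single-input, single-output plant \cite{BP}, and some all-pole plants admit no linear stabiliser of lower order \cite{Wa}. Smooth nonlinear controllers inherit such bounds through their linearisation \cite{BHM}, although in output regulation a nonsmooth controller can have lower order than any smooth one \cite{NW}. Periodic hold functions \cite{Ka}, timed automata \cite{Ar} and delays \cite{NM} can replace an observer, but they require a clock or an infinite-dimensional memory. A clock cannot simply be added as an oscillator, because the enlarged closed loop would not converge to an equilibrium.

To our knowledge, this is the first separation principle for systems in normal form in which the controller is a time-invariant differential equation of order independent of the plant. \emph{We prove that a) one Lipschitz state reproduces any Lipschitz function of a signal and its derivatives, with arbitrarily small integral error; b) one state therefore recovers trajectories, safety and exponential stability, on compact sets, for the systems of \cite{LA}; and c) one state stabilises every minimal single-input, single-output linear plant of relative degree at least four with no zero at the origin, and four states stabilise every minimal linear plant.}

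The idea is to use the measured output as the clock. The output axis is divided into short cells, and the controller state carries out a short computation whenever the output enters one. The computation fails when the output stalls or turns, and the main work is to make these failures harmless at every scale. Several ingredients are borrowed: max--min strings from Hanin and Sellke \cite{HS}, differentiation by integration \cite{MJF}, state-dependent time scaling \cite{SF}, and the play operator of hysteresis theory \cite{KrP}.

\section{Background}

\subsection{Systems in Normal Form}

Let $n\geq2$. Except in Section \ref{sec:zeros}, the plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_i&=x_{i+1},\qquad 1\leq i<n,\\
\dot x_n&=\phi(x,u)+d,\qquad y=x_1+\nu .
\end{aligned}
\end{equation}
The input $u$ lies in a closed interval $\Us$. The disturbance $d$ and the noise $\nu$ are bounded and measurable. The model in \cite{LA} has $\phi=b(x)+a(x)u$ and $d=\nu=0$.

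We are given a state feedback $g:\R^n\to\Us$, with any saturation included in $g$. We write $\ol x$ for the trajectory under $u=g(\ol x)$ that has the same initial state and disturbance as $x$.

\smallskip
\begin{assum}\label{as:main}
The functions $\phi$ and $g$ are locally Lipschitz. The interval $\Us$ and the safe set $\Xs\subset\R^n$ are compact. \hfill$\square$
\end{assum}
\smallskip

The Euclidean norm is $|\cdot|$, and $\sat_c$ is the projection onto $[-c,c]$. For an absolutely continuous signal on a compact interval $I$, let
\[
\|x\|_I=\max_I|x|+\int_I|\dot x|\,dt .
\]
Such a signal is a \emph{chain} if $\dot x_i=x_{i+1}$ for $i<n$. We often use the fact that the derivative of an absolutely continuous function vanishes almost everywhere (a.e.) on each level set. Applied to $x_1,\dots,x_{n-1}$ in turn, it shows that a chain satisfies
\begin{equation}\label{eq:level}
x_2=\dots=x_n=0\quad\text{a.e. on }\{t:x_1x_2=0\}.
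\end{equation}

\subsection{First-Order Controllers}

A time-invariant controller of order $n_c$ is a system
\begin{equation}\label{eq:ctrl}
\dot z=F(z,y),\qquad u=G(z,y),\qquad z\in\R^{n_c}.
\end{equation}
By a \emph{first-order controller} we mean \eqref{eq:ctrl} with $n_c=1$, with $F$ and $G$ globally Lipschitz, and with $G$ taking values in $\Us$. The closed loop is then an ordinary differential equation with unique solutions.

\subsection{Safety Under Output Feedback}

Fix a horizon $T\leq\infty$ and bounds $\|d\|_\infty\leq\bar d$ and $\|\nu\|_\infty\leq\bar\nu$. Let $(\mathcal X-\xi)$ be the set of points whose closed $\xi$-ball lies in $\mathcal X$.

\smallskip
\begin{definition}
The safety-invariant set $\Delta(\mathcal X)$ consists of the initial states from which $\ol x$ stays in $\mathcal X$ up to time $T$, for every admissible $d$. For a given first-order controller, $\tilde\Delta$ consists of the initial states from which $x$ stays in $\Xs$ up to time $T$, for all admissible $d$ and $\nu$ and all $|z(0)|\leq1$. \hfill$\square$
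\end{definition}
\smallskip

\begin{prob}
Given \eqref{eq:plant}, $g$ and a margin $\xi>0$, find a first-order controller that
\begin{enumerate}
\item keeps $x$ within $\xi$ of $\ol x$, so that $\Delta(\Xs-\xi)\subseteq\tilde\Delta$;
\item preserves exponential stability when $g$ provides it. \hfill$\square$
\end{enumerate}
\end{prob}

\section{Main Results}

We first reproduce the state feedback input in open loop, with no reference to a plant. We then close the loop to solve Problem 1, and finally treat linear plants with zeros.

\subsection{Convergence of State- and Output-Feedback Inputs}

\begin{thm}\label{thm:input}
Let $g:\R^n\to\Us$ be globally Lipschitz and let $0<\epsilon\leq1$. There are a first-order controller, with $F(0,0)=0$ and $G(0,0)=g(0)$, and constants $k\geq1/\epsilon$ and $\Gamma$, such that
\begin{equation}\label{eq:zdecay}
\sgn(z)F(z,y)\leq-k\,(|z|-\epsilon|y|),
\end{equation}
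and such that, for every chain $x$ on $[0,1]$, every $z(0)$, and $y=x_1+\nu$,
\begin{multline}\label{eq:input}
\int_0^1|G(z,y)-g(x)|\,dt\\
\leq\epsilon\big(\|x\|_{[0,1]}+|z(0)|\big)+\Gamma\|\nu\|_\infty .
\end{multline}
\hfill$\square$
\end{thm}
\smallskip

The error is small relative to the signal at every amplitude. This is what will give exponential stability, instead of convergence to a neighbourhood.

The proof uses three lemmas. A \emph{max--min string} is a function obtained from an affine function by finitely many steps $f\mapsto\max(f,\ell)$ or $f\mapsto\min(f,\ell)$, with $\ell$ affine.

\smallskip
\begin{lem}[Hanin and Sellke {\cite[Prop. 3]{HS}}]\label{lem:HS}
Every continuous real function on a compact subset of a Euclidean space is a uniform limit of max--min strings. \hfill$\square$
\end{lem}
\smallskip

The next lemma contains the construction. It computes a function $\gamma(x)$ while the output is moving, and otherwise returns a value between $0$ and $\gamma(x)$. Its weakened chain condition is needed in Section \ref{sec:zeros}.

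\smallskip
\begin{lem}\label{lem:gate}
Let $\gamma:\R^n\to\R$ be globally Lipschitz with $\gamma(0)=0$, and let $0<\epsilon\leq1$. There are globally Lipschitz $F,H:\R^2\to\R$, vanishing at the origin, with the following properties.

(i) $F$ is nonincreasing in $z$ and satisfies \eqref{eq:zdecay} for some $k\geq1/\epsilon$.

(ii) Let $x:[0,1]\to\R^n$ be absolutely continuous, $y=x_1$, $\dot z=F(z,y)$ and $\rho=\|x\|_{[0,1]}+|z(0)|$. Suppose that $\dot x_1=x_2$, and that $\dot x_i=x_{i+1}$ for $2\leq i<n$ at almost every time with $H(z,y)=0$. Then
\[
\int_0^1|H(z,y)-\lambda\gamma(x)|\,dt\leq\epsilon\rho
\]
for a measurable $\lambda:[0,1]\to[0,1]$ that equals one whenever $|x_1|\geq\epsilon\rho$ and $|x_2|\geq\epsilon\rho$. \hfill$\square$
\end{lem}
\smallskip

\begin{proof}
Let $L\geq1$ be a Lipschitz constant of $\gamma$, and set
\begin{gather*}
\kappa=\frac\epsilon6,\qquad M=\frac{2L}\epsilon,\qquad R=\frac{M+1}\kappa,\\
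\theta=\frac\kappa{24L},\qquad\mu=\frac{\kappa\epsilon}{2L}.
\end{gather*}
Choose $v\in(0,\epsilon]$ with
\begin{equation}\label{eq:v}
(M+2)\exp\big(-\mu\theta/(2v)\big)\leq\kappa .
\end{equation}
All constants below depend only on $n$, $L$ and $\epsilon$.

\smallskip
\emph{1) The output as a clock.}
For $q\in\R^{n-1}$ with $q_1\neq0$, define $Q=(Q_1,\dots,Q_{n-1})$ by
\[
Q_1=\frac1{|q_1|},\qquad
Q_{j+1}=\frac1{|q_1|}\sum_{i\leq j}\frac{\partial Q_j}{\partial q_i}\,q_{i+1}.
\]
Put $e=\sgn q_1$. For $j\geq2$, induction shows that $Q_j$ is $-eq_j/|q_1|^{j+1}$ plus a function of $q_1,\dots,q_{j-1}$. Hence $Q$ is continuous and injective on each of the compact sets
\[
S_e=\{q:|q|\leq R+1,\ eq_1\geq v/2\},\qquad e=\pm1 .
\]
Suppose that $x$ is a chain with $ex_2>0$ on some interval. For a constant $m>0$, put $q=(x_2,\dots,x_n)/m$ and use $s=ey/m$ as the independent variable. Then
\begin{equation}\label{eq:clock}
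\frac{dt}{ds}=Q_1(q),\qquad\frac{d}{ds}Q_j(q)=Q_{j+1}(q)\quad(j\leq n-2).
\end{equation}

\smallskip
\emph{2) Programs.}
A single register can evaluate a max--min string in $Q$ with four kinds of instruction. The instruction $\mathrm{set}(b)$ overwrites the register with the constant $b$, and $\mathrm{add}(a)$ adds $a\cdot Q$ to it. The instructions $\max(b)$ and $\min(b)$ replace it by its maximum or minimum with $b$. Indeed, $\mathrm{set}(b)$, $\mathrm{add}(a)$ loads $b+a\cdot Q$. The sequence $\mathrm{add}(-a)$, $\max(b)$, $\mathrm{add}(a)$ takes the maximum with $b+a\cdot Q$, and minima are similar.

The $L$-Lipschitz functions $S_e\to[-M,M]$ form a compact set in the uniform norm, and each is a continuous function of $Q$. By Lemma \ref{lem:HS}, there is a \emph{finite} list of programs such that each of these functions is computed to within $\kappa$ on $S_e$ by one of them. Each program begins with a set instruction. Padding with $\mathrm{add}(0)$, we give them a common length $J$. Let $M_0\geq M$ bound the absolute values of all their constants $b$ and all their intermediate results on $S_e$.

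Choose $\omega\in(0,v/2]$ so that every vector $a$ in the list satisfies
\begin{equation}\label{eq:omega}
|a\cdot(Q(q)-Q(q'))|\leq\kappa/J
\end{equation}
for $q,q'\in S_e$ with $|q-q'|\leq\omega$. Then choose $\tau>0$ and $h>0$ with
\begin{equation}\label{eq:tau}
\begin{gathered}
(M+1+L)(3\tau+2\tau R/\omega)\leq\kappa,\\
h\leq\min(v\tau/2,\ \kappa/L).
\end{gathered}
\end{equation}

\smallskip
\emph{3) The controller.}
The register $\zeta$ obeys
\begin{equation}\label{eq:reg}
\dot\zeta=\psi(y)-\chi(y)P-k(\zeta-P),\qquad H=w(y)P,
\end{equation}
where $P$ is the projection of $\zeta$ onto a corridor $[\alpha(y),\beta(y)]$. The five functions $\psi,\chi,w,\alpha,\beta$ vanish at $y=0$ and are otherwise defined cell by cell.

Each point $y_0=\pm(1+h)^i$, $i\in\mathbb Z$, determines a \emph{cell} $y=y_0(1+h\sigma)$, $0\leq\sigma\leq1$. Its scale is $m=|y_0|$, so $m\leq|y|\leq2m$ on the cell. Its target is the $L$-Lipschitz function
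\[
\gamma_{y_0}(q)=\sat_M\big(\gamma(y_0,mq)/m\big).
\]

The parts $\sigma\leq\theta$ and $\sigma\geq1-\theta$ are the \emph{program zones}. Each is divided into $J$ equal slots, ordered from the edge of the cell inwards. The slots carry a program for $\gamma_{y_0}$ on $S_e$, where $e$ is the sign of $\dot y$ for an output entering through that edge. In these zones $\chi=w=0$. We set $\psi=0$ and $\beta=-\alpha=M_2|y|$, with the following exceptions.
\begin{itemize}
\item In a slot for $\mathrm{add}(a)$,
\[
\psi=m\sum_{j=1}^{n-1}(-1)^{j-1}a_j\Phi^{(j-1)}(s),\qquad s=ey/m .
\]
Here $\Phi\geq0$ is a translate of one fixed smooth function of integral one, supported inside the slot. Let $M_1$ bound $|\psi|/m$ over all slots, and put $M_2=M_0+M_1+2$.
\item In a slot for $\max(b)$, the wall $\alpha$ is interpolated linearly between its default values at the ends and the value $mb$ at the midpoint.
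\item For $\min(b)$ the same is done to $\beta$, and for $\mathrm{set}(b)$ to both walls.
\end{itemize}

In the rest of the cell $\psi=0$. On the \emph{hold zone} $2\theta\leq\sigma\leq1-2\theta$, we put
\[
\chi=\mu/h,\qquad\beta=-\alpha=(M+1)m .
\]
Between the program and hold zones, $\chi,\alpha,\beta$ are interpolated linearly. Finally, $w=1$ for $\sigma\in[4\theta,1-4\theta]$, $w=0$ for $\sigma\notin[3\theta,1-3\theta]$, and $w$ is linear in between. Thus $|H|\leq(M+1)m$ on the cell.

On each cell, $\psi,\alpha,\beta$ are $m$ times one of finitely many Lipschitz functions of $\sigma$, and they match at the edges. They are therefore globally Lipschitz. Let $c_1\geq1$ bound their Lipschitz constants and also $\chi$. Then $P$ is Lipschitz and $|P|\leq c_1|y|$. The functions $\chi$ and $w$ are bounded, with derivatives $O(1/|y|)$. It follows that $\chi P$ and $wP$ are globally Lipschitz, including across $y=0$.

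The right side of \eqref{eq:reg} is nonincreasing in $\zeta$. With $c_2=3c_1^2$ and $k\geq1$, we have $\sgn(\zeta)\dot\zeta\leq-k(|\zeta|-c_2|y|)$. We define $F$ and $H$ by writing \eqref{eq:reg} in the variable $z=\epsilon\zeta/c_2$. This gives (i) for any $k\geq1/\epsilon$.

\smallskip
\emph{4) Normalisation and choice of $k$.}
The case $\rho=0$ is trivial. Otherwise, dividing $x$ and $\zeta$ by $\rho$ gives the same construction for the $L$-Lipschitz function $\gamma(\rho\,\cdot)/\rho$, with the grid divided by $\rho$. The argument below uses only the ratio $1+h$ of the grid, so we may assume $\rho=1$. Then $|x|\leq1$, $|\gamma(x)|\leq L$, and every visited cell has $m\leq1$.

The distance $\delta=|\zeta-P|$ satisfies $\dot\delta\leq-k\delta+c_2$ a.e., and $\delta(0)\leq c_2/\epsilon+c_1$. Fix $k\geq\max(1/\epsilon,\mu/h)$ so large that
\begin{equation}\label{eq:delta}
\delta(t)\leq\kappa/(JR)\qquad\text{for }t\geq\tau .
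\end{equation}

Call $t$ \emph{good} if $t\in[2\tau,1-\tau]$ and the integral of $|\dot x|$ over $I_t=[t-\tau,t+\tau]$ is at most $\omega/R$. By Fubini's theorem and Markov's inequality, the other times have measure at most $3\tau+2\tau R/\omega$.

Let $t$ be good. If $y(t)=0$, or if its cell has $m<1/R$, then $|H|\leq\kappa$. In Steps 5 and 6 we therefore assume $m\geq1/R$. On $I_t$ we then have $\delta\leq\kappa m/J$, and $q=(x_2,\dots,x_n)/m$ stays within $\omega$ of $q(t)$. Also $|q(t)|\leq R$.

\smallskip
\emph{5) A slow output erases the register.}
Suppose that $|q_1(t)|<v$ and $w(y(t))>0$. Then $|\dot\sigma|\leq2v/h$ on $I_t$, so $y$ has been in the hold zone for the last $\theta h/(2v)\leq\tau$ units of time. At the start of this period, $|\zeta|\leq M+2$. Since $k\geq\mu/h$, during the period $|\zeta|$ decays exponentially at rate at least $\mu/h$. By \eqref{eq:v}, $|H|\leq\kappa$ at time $t$. This bound is trivial if $w(y(t))=0$.

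\smallskip
\emph{6) A moving output runs the program.}
Suppose that $|q_1(t)|\geq v$, and let $e=\sgn q_1(t)$. On $I_t$ we have $q\in S_e$, and $|q_1|$ stays between $\frac12|q_1(t)|$ and $\frac32|q_1(t)|$. Hence $y$ crosses the whole cell monotonically within $I_t$, in time at most $2h/|q_1(t)|\leq\tau$. In the entry program zone $H=0$, so \eqref{eq:clock} holds there.

We claim that after $i$ slots, $\zeta/m$ is within $i\kappa/J$ of the result of the first $i$ instructions at $Q(q(t))$. By induction, every slot after the first is entered with $|\zeta|\leq(M_0+1)m$.
\begin{itemize}
\item For $\mathrm{set}(b)$, we have $|\zeta-mb|=\delta$ at the midpoint. Afterwards $mb$ remains in the corridor, so $|\zeta-mb|$ does not increase.
\item For $\max(b)$, the equation is $\dot\zeta=k\max(\alpha-\zeta,0)$. Thus $\zeta$ is nondecreasing and never exceeds the larger of $mb$ and its entry value. At the midpoint it is at least $mb-\delta$. The case $\min(b)$ is symmetric.
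\item For $\mathrm{add}(a)$, the slot is crossed in time less than one and $|\psi|\leq M_1m$. So $\zeta$ stays inside the corridor and $\dot\zeta=\psi$. By \eqref{eq:clock} and integration by parts, its increment is
\[
\int\psi\,Q_1\,ds=m\int\Phi(s)\,a\cdot Q(q)\,ds .
\]
By \eqref{eq:omega}, this is within $\kappa m/J$ of $m\,a\cdot Q(q(t))$.
\end{itemize}
No instruction enlarges an earlier error, which proves the claim.

On leaving the program zone, $|\zeta-m\gamma_{y_0}(q(t))|\leq2\kappa m$, and so $|\zeta|\leq(M+1)m$. Until the opposite program zone, $\zeta$ remains in the corridor and $\dot\zeta=-\chi\zeta$. Since $L|y(t)-y_0|\leq Lh\leq\kappa$, we obtain at time $t$
\begin{equation}\label{eq:fast}
\big|H-w\,\vartheta\,\sat_{Mm}\gamma(x)\big|\leq3\kappa,
\end{equation}
for some $\vartheta$ with $\exp(-2\mu/|q_1(t)|)\leq\vartheta\leq1$. This is again trivial if $w(y(t))=0$.

\smallskip
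\emph{7) The total error.}
At every good time, $H$ is now known to be within $3\kappa$ of the segment joining $0$ to $\gamma(x)$. Let $E=\{t:|x_1|\geq\epsilon,\ |x_2|\geq\epsilon\}$. Put $\lambda=1$ on $E$. Off $E$, let $\lambda\gamma(x)$ be the point of that segment nearest to $H$, with $\lambda=0$ if $\gamma(x)=0$.

At a good time in $E$ we have $m\geq\epsilon/2\geq1/R$ and $|q_1|\geq\epsilon\geq v$, so \eqref{eq:fast} applies. The saturation is inactive because $Mm\geq L$, and $1-\vartheta\leq2\mu/\epsilon=\kappa/L$. Thus $|H-\gamma(x)|$ is at most $4\kappa$ if $w=1$, and at most $3\kappa+L$ otherwise.

Each good time in $E$ belongs to a complete crossing of a cell, during which the speed varies by a factor of at most three. Since $w<1$ on a fraction $8\theta$ of the cell, $w<1$ for a fraction at most $24\theta$ of the crossing time. Distinct crossings have disjoint interiors. The good times in $E$ with $w<1$ therefore have measure at most $24\theta=\kappa/L$.

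By \eqref{eq:tau}, the times that are not good contribute at most $\kappa$ to the integral. The total is at most $4\kappa+\kappa+\kappa=\epsilon$.
\end{proof}
\smallskip

For a chain, the times at which the computation is unavailable matter little, because the missing derivatives are then small on average.

\smallskip
\begin{lem}\label{lem:sub}
For every $\kappa>0$ there is $\eta>0$ such that every chain with $\|x\|_{[0,1]}\leq1$ satisfies
\[
\int_{\{\min(|x_1|,|x_2|)\leq\eta\}}|(x_2,\dots,x_n)|\,dt\leq\kappa .
\]
\hfill$\square$
\end{lem}
\smallskip

\begin{proof}
Otherwise take counterexamples $x^j$ with $\eta_j\to0$. They are uniformly bounded and of uniformly bounded variation. By Helly's theorem a subsequence converges pointwise to some $x$. For $i<n$ the limit $x_i$ is Lipschitz and $\dot x_i=x_{i+1}$ a.e., so \eqref{eq:level} holds.

Extend the integrands by zero to $[0,1]$. Where $x_1x_2\neq0$ they are eventually zero. At almost every other time they tend to zero by \eqref{eq:level}. Dominated convergence gives a contradiction.
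\end{proof}
\smallskip

\emph{Proof of Theorem \ref{thm:input}:}
Let $L\geq1$ be a Lipschitz constant of $g$. Put $g_0(y)=g(y,0,\dots,0)$ and $\gamma(x)=g(x)-g_0(x_1)$, so that $|\gamma(x)|\leq L|(x_2,\dots,x_n)|$. Take $\eta$ from Lemma \ref{lem:sub} with $\kappa=\epsilon/(2L)$, and apply Lemma \ref{lem:gate} with accuracy $\min(\eta,\epsilon/2)$. Let $G$ be the projection of $g_0(y)+H(z,y)$ onto $\Us$. Then \eqref{eq:zdecay} holds.

When $\nu=0$, the fact that $g(x)\in\Us$ gives
\[
|G-g(x)|\leq|H-\lambda\gamma(x)|+(1-\lambda)|\gamma(x)| .
\]
Each term has integral at most $\epsilon\rho/2$, the second by Lemma \ref{lem:sub} applied to $x/\rho$.

For general $\nu$, let $z^\circ$ be the noise-free solution with the same initial value. As $F$ is nonincreasing in $z$, we have $\frac{d}{dt}|z-z^\circ|\leq\mathrm{Lip}(F)|\nu|$ a.e. Hence \eqref{eq:input} holds with $\Gamma=\mathrm{Lip}(G)(1+\mathrm{Lip}(F))$. \hfill$\blacksquare$

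\subsection{Invariance and Stability Properties}

We now close the loop. Write $V(t)=|x(t)|+|z(t)|$.

\smallskip
\begin{lem}\label{lem:loop}
Let $\phi$ be globally Lipschitz on $\R^n\times\Us$ and $g$ globally Lipschitz on $\R^n$. Let $T\geq1$ be an integer and $\epsilon_0>0$. For every sufficiently small $\epsilon$, the controller of Theorem \ref{thm:input} has a constant $\Gamma_0$ such that all closed-loop solutions satisfy
\[
\max_{[0,T]}|x-\ol x|+|z(T)|\leq\epsilon_0\rho_0+\Gamma_0\|\nu\|_\infty,
\]
where $\rho_0=V(0)+|\phi(0,g(0))|+\|d\|_\infty$. \hfill$\square$
\end{lem}
\smallskip

\begin{proof}
Let $\mathcal E=\int_0^T|u-g(x)|\,dt$. Below, $c$ denotes constants that depend on $T$, $\phi$ and $g$ but not on $\epsilon$. Gronwall's inequality gives
\[
\max_{[0,T]}|x-\ol x|\leq c\,\mathcal E,\qquad\|x\|_{[0,T]}\leq c(\rho_0+\mathcal E).
\]
By \eqref{eq:zdecay},
\begin{equation}\label{eq:zbound}
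|z(t)|\leq e^{-t/\epsilon}|z(0)|+\epsilon\big(\|x\|_{[0,T]}+\|\nu\|_\infty\big).
\end{equation}
Summing \eqref{eq:input} over unit intervals therefore yields
\[
\mathcal E\leq c\epsilon(\rho_0+\mathcal E)+T(\Gamma+1)\|\nu\|_\infty .
\]
For $c\epsilon\leq1/2$ the term in $\mathcal E$ on the right can be absorbed. The result follows from \eqref{eq:zbound} and $e^{-T/\epsilon}\leq\epsilon$.
\end{proof}
\smallskip

The finite horizon result makes no stability assumption.

\smallskip
\begin{thm}\label{thm:finite}
Let Assumption \ref{as:main} hold, and fix $T<\infty$, $\bar d\geq0$ and $\xi>0$. There are a first-order controller and $\bar\nu>0$ such that
\[
|x(t)-\ol x(t)|\leq\xi,\qquad|z(t)|\leq1\qquad(0\leq t\leq T)
\]
for all $x(0)\in\Delta(\Xs)$, $|z(0)|\leq1$, $\|d\|_\infty\leq\bar d$ and $\|\nu\|_\infty\leq\bar\nu$. In particular, $\Delta(\Xs-\xi)\subseteq\tilde\Delta$. \hfill$\square$
\end{thm}
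\smallskip

\begin{proof}
Take a closed ball containing the $\xi$-neighbourhood of $\Xs$. Composing the state arguments of $\phi$ and $g$ with the projection onto this ball makes them globally Lipschitz. Apply Lemma \ref{lem:loop} to the modified system with horizon $\lceil T\rceil$. Since $\rho_0$ is bounded, small $\epsilon_0$ and then small $\bar\nu\leq1$ give $|x-\ol x|\leq\xi$. On $[0,T]$ both trajectories stay in the ball, so they solve the original equations. Taking $\epsilon$ small also ensures $\epsilon|y|\leq1$, and then \eqref{eq:zdecay} keeps $z$ in $[-1,1]$.
\end{proof}
\smallskip

Theorem \ref{thm:finite} can be iterated. Suppose that state feedback takes a set $\mathcal K\subseteq\Delta(\Xs-\xi)$ into $(\mathcal K-\xi)$ at time $T$, for every admissible disturbance. Then the same controller keeps all trajectories from $\mathcal K$ safe forever. For an exponentially stable equilibrium we obtain more.

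\smallskip
\begin{thm}\label{thm:infinite}
Let $d=0$, and let the origin be an exponentially stable equilibrium under $g$.

(i) Let Assumption \ref{as:main} hold, let $\mathcal K$ be a compact subset of the region of attraction, and let $\xi>0$. There are a first-order controller and $\bar\nu,c,\mu_1>0$ such that, for $x(0)\in\mathcal K$, $|z(0)|\leq1$, $\|\nu\|_\infty\leq\bar\nu$ and all $t\geq0$, we have $|x(t)-\ol x(t)|\leq\xi$ and
\begin{equation}\label{eq:iss}
V(t)\leq c\,e^{-\mu_1t}V(0)+c\|\nu\|_\infty .
\end{equation}
In particular $\mathcal K\cap\Delta(\Xs-\xi)\subseteq\tilde\Delta$ for $T=\infty$. Without noise, $(x,z)=0$ is exponentially stable.

(ii) If $\phi$ and $g$ are globally Lipschitz and the exponential stability is global, then a first-order controller achieves \eqref{eq:iss} for all initial states and all bounded $\nu$. Here $\Us$ may be unbounded. \hfill$\square$
\end{thm}
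\smallskip

\begin{proof}
For (i), choose $c_0\geq1$, $\mu_0>0$ and $0<r_0\leq\xi/(2c_0+2)$ such that $|\ol x(t)|\leq c_0e^{-\mu_0t}|\ol x(0)|$ when $|\ol x(0)|\leq r_0$. State feedback trajectories from $\mathcal K$ are uniformly bounded and converge uniformly to zero. Modify $\phi$ and $g$ as above, outside a closed ball containing the $\xi$-neighbourhoods of these trajectories and of the origin.

Choose an integer $T$ such that $c_0e^{-\mu_0T}\leq1/4$, and $|\ol x(T)|\leq r_0/4$ for $\ol x(0)\in\mathcal K$. Apply Lemma \ref{lem:loop} with
\[
\epsilon_0\leq\tfrac14,\qquad\epsilon_0\big(1+\max_{\mathcal K}|x|\big)\leq r_0/4,
\]
and choose $\bar\nu$ with $\Gamma_0\bar\nu\leq r_0/2$. Then $|x-\ol x|\leq\xi$ on $[0,T]$, and $V(T)\leq r_0$.

If $V(jT)\leq r_0$, the lemma restarted at time $jT$ gives
\begin{equation}\label{eq:half}
V((j+1)T)\leq\tfrac12V(jT)+\Gamma_0\|\nu\|_\infty .
\end{equation}
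So $V((j+1)T)\leq r_0$, and $|x|\leq(c_0+1)r_0$ in between. By induction, $|x-\ol x|\leq(2c_0+1)r_0\leq\xi$ for all $t\geq T$, and the modification is never active.

The modified closed loop is globally Lipschitz with an equilibrium at the origin. Hence $V(t)\leq c(V(jT)+\|\nu\|_\infty)$ on each $[jT,(j+1)T]$. Together with \eqref{eq:half}, this proves \eqref{eq:iss}, both from $\mathcal K$ and whenever $V(0)\leq r_0$.

In case (ii) no modification is needed. With $c_0e^{-\mu_0T}\leq1/4$ and $\epsilon_0=1/4$, inequality \eqref{eq:half} holds for every solution.
\end{proof}
\smallskip

The verification procedure of \cite{LA} thus carries over. One fixes a margin $\xi$ and computes $\Delta(\Xs-\xi)$ under state feedback. The controller is then implemented with one state, and the closed loop has dimension $n+1$ instead of $2n$.

\subsection{Linear Plants with Zeros}\label{sec:zeros}

Zeros create a new difficulty. The output can remain constant while the internal state diverges, so the clock can stop when it is most needed. We prevent this by briefly switching the feedback off at closely spaced values of an unmeasured state. Throughout this subsection the input is unconstrained.

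\smallskip
\begin{thm}\label{thm:zeros}
Consider a minimal single-input, single-output linear plant with transfer function $N(s)/D(s)$, where $N$ and $D$ are coprime and $D$ is monic. Suppose that the relative degree is $r\geq4$, and that $N(0)\neq0$ or $D(0)>0$. Then a first-order controller makes the origin globally exponentially stable. It satisfies \eqref{eq:iss} for all initial states and all bounded measurement noise. \hfill$\square$
\end{thm}
\smallskip

\begin{proof}
Rescale $y$ so that $N$ is monic. Realise the plant as a chain $x$ with $D(\frac d{dt})x_1=u$ and $y=N(\frac d{dt})x_1=Cx$. Choose $k_0$ with $D(0)-k_0N(0)>0$. With $u=k_0y+u_1$, the plant becomes
\[
\dot x=Ax+Bu_1,
\]
where $A$ is a companion matrix and $(C,A)$ is observable.

Choose a monic Hurwitz polynomial of degree $n$ with constant term $D(0)-k_0N(0)$. The linear feedback $u_1=\gamma(x)$ that assigns it does not depend on $x_1$. We have $y^{(i)}=CA^ix$ for $i<r$, and
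\[
y^{(r)}=a(x)+u_1,\qquad a(x)=CA^rx .
\]
Let $Z=\{x:CA^ix=0\text{ for }1\leq i<r\}$.

For integers $j\geq4$, define
\begin{gather*}
w_j(x_1)=\min\big\{1,\ j\operatorname{dist}(j\log_2|x_1|,\mathbb Z)\big\},\\
\gamma_j(x)=w_j(x_1)\,\sat_{j|x_1|}\gamma(x),
\end{gather*}
with $\gamma_j=0$ when $x_1=0$. Each $\gamma_j$ is globally Lipschitz, lies between $0$ and $\gamma$, and satisfies $\gamma_j(2x)=2\gamma_j(x)$. A \emph{$j$-solution} is a solution of
\[
\dot x=Ax+B\lambda(t)\gamma_j(x),\qquad0\leq\lambda\leq1,
\]
in which $\lambda$ is measurable and equals one at almost every time with $x\notin Z$.

\smallskip
\emph{1) Limits of $j$-solutions.}
Let $x^j$ be $j$-solutions on $[0,T]$ with bounded initial states and $j\to\infty$. Along a subsequence, $x^j\to x$ uniformly and the inputs converge weakly$^*$ to some $u_1$ between $0$ and $\gamma(x)$. We show that $u_1=\gamma(x)$ a.e.

This is clear where $\gamma(x)=0$. At almost every other time, \eqref{eq:level} gives $x_1x_2\neq0$. Next consider the set where $\dot y=0$ and $a(x)=0$. Almost everywhere on it $y^{(r)}=0$, so $u_1=0$ and $\dot x=Ax$. Repeated differentiation on this set gives $CA^ix=0$ a.e. for every $i\geq1$. By observability $Ax=0$, so $x_2=0$.

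Almost every remaining time with $\dot y=0$ thus has $a\neq0$ and $a+u_1=0$. If also $a+\gamma=0$, then $u_1=\gamma$. If not, $a$ and $a+\gamma$ have opposite signs, because $u_1$ lies between $0$ and $\gamma$. It remains to treat interior times $t_0$ at which $x_1x_2\neq0$ and
\[
\text{(A) }\dot y\neq0,\qquad\text{or}\qquad\text{(B) }a\,(a+\gamma)<0 .
\]

Take a small closed interval $I$ around $t_0$. For large $j$, the saturation in $\gamma_j$ is inactive on $I$, and $j\log_2|x_1^j|$ moves monotonically at a speed comparable to $j$. So $w_j=1$ outside a subset of $I$ of measure $O(1/j)$. We claim that
\begin{equation}\label{eq:claim}
\operatorname{meas}\{t\in I:x^j(t)\in Z\}\to0 .
\end{equation}
Given this, the inputs converge in measure to $\gamma(x)$ on $I$. Countably many such intervals cover the times in question, so $u_1=\gamma(x)$ a.e. In case (A), the set in \eqref{eq:claim} is empty for large $j$.

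\smallskip
\emph{2) No return to $Z$.}
In case (B), assume by symmetry that $a>0>a+\gamma$. These inequalities hold along $x^j$ on $I$, with a uniform margin for large $j$. Put
\[
W=a(x^j)+w_j(x_1^j)\gamma(x^j).
\]
Then $W>0$ where $w_j=0$, and $W$ is uniformly negative where $w_j=1$. On each ramp of $w_j$, $|\dot w_j|$ is comparable to $j^2$ while $\dot x^j$ is bounded, so $W$ is strictly monotone there.

Hence $I$ splits into alternating \emph{pulses}, where $W>0$, and \emph{gaps}, where $W<0$. Each pulse contributes $O(j^{-2})$ to $\int W$. Each gap has length $O(1/j)$, and a complete gap contributes at most $-c/j$, for a fixed $c>0$. The output $y^j=Cx^j$ satisfies $(y^j)^{(r)}\geq W$ a.e., with equality a.e. where $x^j\notin Z$.

Suppose that $x^j$ lies in $Z$ at times $t_1<t_2$ of $I$, but not in between. The derivatives of $y^j$ of orders $1,\dots,r-1$ vanish at both ends. Since $r\geq4$, integration by parts gives
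\[
\int_{t_1}^{t_2}t^iW\,dt=0,\qquad i=0,1,2 .
\]
So $W$ changes sign at least three times, since otherwise some polynomial of degree at most two would have the same sign as $W$. The interval therefore contains $\ell\geq1$ complete gaps, and it meets at most $\ell+1$ pulses. For large $j$,
\[
\int_{t_1}^{t_2}W\,dt\leq-\ell c/j+(\ell+1)\,O(j^{-2})<0,
\]
which is a contradiction.

The closed set in \eqref{eq:claim} is consequently an interval, or empty. On it $(y^j)^{(r)}=0$ a.e., so its interior meets no pulse. Its length is $O(1/j)$, which proves \eqref{eq:claim}.

\smallskip
\emph{3) The controller.}
Choose an integer $T$ with $\|e^{(A+B\gamma)T}\|\leq1/8$. By Steps 1 and 2, we can fix $j$ so that every $j$-solution with $|x(0)|\leq2$ has $|x(T)|\leq3/8$.

Let $\mathcal O$ be the observability matrix of $(C,A)$. Apply Lemma \ref{lem:gate} to $\gamma_j\circ\mathcal O^{-1}$, and use
\[
\dot z=F(z,y),\qquad u=k_0y+H(z,y).
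\]
Without noise, the signal $\mathcal Ox$ meets the hypotheses of that lemma. Its first two entries are $y$ and $\dot y$, and it obeys the chain equations whenever $H=0$.

We claim that, for small $\epsilon$, every noise-free solution has $V(T)\leq V(0)/2$. Otherwise take counterexamples with $\epsilon\to0$. Divide each by a power of two so that $1\leq V(0)\leq2$. As $\gamma_j(2x)=2\gamma_j(x)$, the estimates of Lemma \ref{lem:gate} survive this rescaling. Thus
\[
\dot x=Ax+B(\lambda\gamma_j(x)+\tilde u),\qquad\int_i^{i+1}|\tilde u|\,dt\leq\epsilon\rho_i,
\]
where $\rho_i=\|\mathcal Ox\|_{[i,i+1]}+|z(i)|$. On $[i,i+1]$ we have $\lambda=1$ whenever $|y|,|\dot y|\geq\epsilon\rho_i$.

Gronwall's inequality and \eqref{eq:zdecay} give $\rho_i\leq c(1+\int_0^T|\tilde u|\,dt)$, with $c$ independent of $\epsilon$. Hence the $\rho_i$ are bounded, $\int_0^T|\tilde u|\,dt\to0$, and $z(T)\to0$. Along a subsequence, $x$ converges uniformly and $\lambda$ converges weakly$^*$. In the limit $\lambda=1$ a.e. where $y\dot y\neq0$, and $x\in Z$ a.e. where $y\dot y=0$. The limit is therefore a $j$-solution with $|x(0)|\leq2$ and $|x(T)|\geq1/2$, contrary to the choice of $j$.

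Finally, the closed loop is globally Lipschitz, so noise changes $V(T)$ by at most a constant times $\|\nu\|_\infty$. This gives \eqref{eq:half} for all solutions, and hence \eqref{eq:iss}.
\end{proof}
\smallskip

By \eqref{eq:zdecay}, this controller is itself stable. The parity interlacing condition, which is necessary for stabilisation by a stable linear time-invariant compensator \cite{YBL}, is not required.

\smallskip
\begin{cor}
Every controllable and observable plant $\dot x=Ax+Bu$, $y=Cx$, with any number of inputs and outputs, is globally exponentially stabilised by a globally Lipschitz time-invariant controller of order four. \hfill$\square$
\end{cor}
\smallskip

\begin{proof}
For such a plant there is a matrix $K$ for which $A+BKC$ has distinct eigenvalues \cite{DW}. After this static feedback, the Hautus test shows that a generic input direction and a generic combination of outputs give a minimal single-input, single-output plant $N/D$.

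Place a filter $1/D_1(s)$ at its input, where $D_1$ is a monic cubic coprime with $N$. If $N(0)=0$, then $D(0)\neq0$, and we also require $D_1(0)D(0)>0$. Theorem \ref{thm:zeros} applies to $N/(D_1D)$. The filter has three states and the remaining controller has one.
\end{proof}

\section{Example}

The following plant shows that neither the order nor the regularity in Theorem \ref{thm:infinite} can be improved in general. For $n\geq2$, consider
\begin{equation}\label{eq:ex}
y^{(n)}=y^{(n-1)}+u .
\end{equation}
It has the form \eqref{eq:plant} with $\phi=x_n+u$. Let $g$ be a linear stabilising feedback. By Theorem \ref{thm:infinite}(ii), one Lipschitz state stabilises \eqref{eq:ex} globally and exponentially, with a finite gain from the measurement noise. If $g$ is saturated, Theorem \ref{thm:infinite}(i) recovers its trajectories from any compact subset of its region of attraction.

Static feedback is not enough. For every locally Lipschitz law $u=G(y)$, the closed-loop vector field has divergence one, so volumes grow as $e^t$. The initial states whose trajectories stay in a compact safe set forever therefore have measure zero.

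A controller that is differentiable at the origin needs $n-1$ states. This follows from the classical linearisation argument (cf. \cite{BHM,Wa}). Suppose that $F$ and $G$ in \eqref{eq:ctrl} are locally Lipschitz, vanish at the origin and are differentiable there, and that $n_c\leq n-2$. The linearised loop has characteristic polynomial
\[
s^{n-1}(s-1)p(s)-q(s),
\]
where $p$ is monic of degree $n_c$ and $\deg q\leq n_c$. The coefficients of $(s-1)p(s)$ sum to zero, so one of them is negative. Subtracting $q$ changes no coefficient of degree $n-1$ or higher. But a real monic polynomial with all roots in the closed left half plane has nonnegative coefficients. There is therefore a root with positive real part, and the origin is unstable.

A reduced-order observer attains order $n-1$. The least order of a time-invariant stabiliser for \eqref{eq:ex} is thus exactly $n-1$ among continuously differentiable controllers, and exactly one among Lipschitz controllers.

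\section{Conclusions}

For systems in normal form, safety under output feedback does not require a state estimate. One time-invariant Lipschitz state a) recovers state feedback trajectories on compact sets within the same input bounds, and b) preserves the safety-invariant set up to any margin, together with exponential stability. For minimal linear plants, the number of states needed for stabilisation is at most four.

The small order is paid for with large gains and a complicated dependence on the output. The noise tolerance is positive but may be very small, and we make no claim that these controllers are preferable to observers in practice. Two questions remain open: how the least order depends on a prescribed noise gain, and whether one state suffices for the minimal linear plants not covered by Theorems \ref{thm:infinite} and \ref{thm:zeros}.

\begin{thebibliography}{99}

\bibitem{KP} H. K. Khalil and L. Praly, ``High-gain observers in nonlinear feedback control,'' \emph{Int. J. Robust Nonlinear Control}, vol. 24, pp. 993--1015, 2014.

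\bibitem{TP} A. Teel and L. Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol. 33, pp. 1443--1488, 1995.

\bibitem{AK} A. N. Atassi and H. K. Khalil, ``A separation principle for the stabilization of a class of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 44, pp. 1672--1687, 1999.

\bibitem{LA} K. Lesser and A. Abate, ``Safety verification of output feedback controllers for nonlinear systems,'' arXiv:1603.06627, 2016.

\bibitem{AP} D. R. Agrawal and D. Panagou, ``Safe and robust observer-controller synthesis using control barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol. 7, pp. 127--132, 2023.

\bibitem{vW} D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames, and J. W. Burdick, ``Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error,'' arXiv:2604.19893, 2026.

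\bibitem{MMA} S. S. Mousavi, P. Mestres, and A. D. Ames, ``Functional observers for output-feedback safety with high-order control barrier functions,'' arXiv:2609.14104, 2026.

\bibitem{Fe} T. Fernando, ``Complete characterization of minimum-order functional observers from Darouach to Luenberger,'' arXiv:2609.37992, 2026.

\bibitem{BP} F. M. Brasch and J. B. Pearson, ``Pole placement using dynamic compensators,'' \emph{IEEE Trans. Autom. Control}, vol. 15, pp. 34--43, 1970.

\bibitem{Wa} Q.-G. Wang \emph{et al.}, ``Towards minimal-order stabilizers for all-pole plants,'' \emph{Systems Control Lett.}, vol. 31, pp. 49--57, 1997.

\bibitem{BHM} C. I. Byrnes, U. Helmke, and A. S. Morse, ``Necessary conditions in adaptive control,'' in \emph{Modelling, Identification and Robust Control}. North-Holland, 1986.

\bibitem{NW} V. Natarajan and G. Weiss, ``Minimal order controllers for output regulation of nonlinear systems,'' arXiv:1901.01389, 2019.

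\bibitem{Ka} P. T. Kabamba, ``Control of linear systems using generalized sampled-data hold functions,'' \emph{IEEE Trans. Autom. Control}, vol. 32, pp. 772--783, 1987.

\bibitem{Ar} Z. Artstein, ``Examples of stabilization with hybrid feedback,'' in \emph{Hybrid Systems III}, LNCS 1066. Springer, 1996.

\bibitem{NM} S.-I. Niculescu and W. Michiels, ``Stabilizing a chain of integrators using multiple delays,'' \emph{IEEE Trans. Autom. Control}, vol. 49, pp. 802--807, 2004.

\bibitem{HS} B. Hanin and M. Sellke, ``Approximating continuous functions by ReLU nets of minimal width,'' arXiv:1710.11278, 2017.

\bibitem{MJF} M. Mboup, C. Join, and M. Fliess, ``Numerical differentiation with annihilators in noisy environment,'' \emph{Numer. Algorithms}, vol. 50, pp. 439--467, 2009.

\bibitem{SF} M. Sampei and K. Furuta, ``On time scaling for nonlinear systems: Application to linearization,'' \emph{IEEE Trans. Autom. Control}, vol. 31, pp. 459--462, 1986.

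\bibitem{KrP} M. A. Krasnosel'skii and A. V. Pokrovskii, \emph{Systems with Hysteresis}. Springer, 1989.

\bibitem{YBL} D. C. Youla, J. J. Bongiorno, and C. N. Lu, ``Single-loop feedback-stabilization of linear multivariable dynamical plants,'' \emph{Automatica}, vol. 10, pp. 159--173, 1974.

\bibitem{DW} E. J. Davison and S. H. Wang, ``Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 18, pp. 24--32, 1973.

\end{thebibliography}

\end{document}
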